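\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[textwidth=14.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bh}{{\bf h}}
\newcommand{\ff}{{\bf f}}
\newcommand{\bT}{{\bf T}}
\newcommand{\zero}{{\bf 0}}

\title{P-Tensors, a Bounded Fixed Point Map, and\\ Tensor Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Ding, Luo and Qi that the complementarity problem of a P-tensor, of even or odd order, has a nonempty compact solution set. The solutions are shown to be exactly the fixed points of one explicit continuous self-map of the nonnegative orthant. For a P-tensor this map is bounded, so its fixed points form a compact set, which is nonempty by Brouwer's theorem. No variational inequality, truncated problem, extra variable or topological degree is involved. The argument is then compared with the existing proofs.

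\vskip 12pt
\noindent{\bf Key words.} P-tensor, tensor complementarity problem, Brouwer's fixed point theorem

\vskip 12pt
\noindent{\bf AMS subject classifications.} 15A69, 47H10, 90C33
\end{abstract}

\section{Introduction}

P-matrices, the square matrices with positive principal minors, go back to Fiedler and Pt\'ak \cite{Fiedler62}. They are precisely the matrices whose linear complementarity problems are always uniquely solvable (see, e.g., \cite{Berman94,Cottle92}). The higher-order version of that problem is the tensor complementarity problem (TCP). For an $m^{\rm th}$-order $n$-dimensional tensor $\A$ and a vector $\bq\in\R^n$, it asks for a vector $\bx$ with
\begin{equation}\label{eq_tcp}
\bx\ge\zero,\quad \A\bx^{m-1}+\bq\ge\zero,\quad \langle \bx,\A\bx^{m-1}+\bq\rangle=0 .
\end{equation}

Song and Qi \cite{Song15a} carried the P-property over to tensors, and Ding, Luo and Qi \cite{Ding15} modified their definition so that odd orders are also admitted. Uniqueness is lost for tensors \cite{Bai15}, but the solution set of \eqref{eq_tcp} is still nonempty and compact \cite[Theorem 6.2]{Ding15}. In \cite{Ding15} this is obtained as a special case of a theorem of Mor\'e \cite{More74}, which is quoted and contains the whole argument. Other proofs go through a variational inequality on a simplex \cite{Bai15,Song14}, degree theory \cite{Gowda16,Gowda15}, or exceptional families of elements \cite{Wang15}. Each of them solves some auxiliary problem and then has to return to \eqref{eq_tcp}.

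In this paper the theorem is proved with no auxiliary problem. We write \eqref{eq_tcp} as a fixed point equation for a quotient whose numerator grows at most like $\|\bx\|^{m-1}$ and whose denominator grows like $\|\bx\|^m$. Such a map is bounded, and this one fact gives both existence and compactness. The only result quoted in the proof is Brouwer's theorem for a cube.

Section 2 contains the definitions and the basic property of the map. The theorem is proved in Section 3. Section 4, on which the proof does not depend, compares it with the existing ones and explains the role of Brouwer's theorem. Section 5 concludes.

\section{Definitions and Basic Properties}

Throughout, $\A=(a_{i_1\dots i_m})$ is a real tensor of order $m\ge2$ and dimension $n$, not necessarily symmetric, and
$$
(\A\bx^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.
$$
We write $\R^n_+$ for the nonnegative orthant and $\|\cdot\|$ for the Euclidean norm.

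\begin{definition}[P-tensor \cite{Ding15}]\label{def_p}
We call $\A$ a P-tensor if every nonzero $\bx\in\R^n$ has an index $i$ with $x_i^{m-1}(\A\bx^{m-1})_i>0$.
\end{definition}

For $\bv\in\R^n$, let $\bv^+=\max(\bv,\zero)$ and $\bv^-=\max(-\bv,\zero)$, entrywise. Thus $\bv=\bv^+-\bv^-$ and $\langle\bv^+,\bv^-\rangle=0$. Put $\ff(\bx)=\A\bx^{m-1}+\bq$ and define
\begin{equation}\label{eq_T}
\bT(\bx)=\frac{\bx+\ff(\bx)^-}{1+\langle\bx,\ff(\bx)^+\rangle},\qquad \bx\in\R^n_+ .
\end{equation}
The numerator is nonnegative and the denominator is at least $1$, so $\bT$ is a continuous map of $\R^n_+$ into itself.

The shape of \eqref{eq_T} is borrowed from Nash's map for finite games \cite{Nash51}, and the inner product step below is modeled on the textbook existence proof for Walrasian equilibria (see, e.g., \cite{Varian92}). In those proofs the denominator is the sum of the entries of the numerator, which keeps the map on a simplex. Here it measures the failure of complementarity. We are not aware of an earlier use of this denominator.

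\begin{lemma}\label{lem_fix}
The fixed points of $\bT$ are exactly the solutions of \eqref{eq_tcp}.
\end{lemma}
\begin{proof}
Let $\bx\ge\zero$ and $s=\langle\bx,\ff(\bx)^+\rangle$. The equation $\bT(\bx)=\bx$ says that $s\bx=\ff(\bx)^-$, and its inner product with $\ff(\bx)^+$ is $s^2=0$. So it holds if and only if $\ff(\bx)^-=\zero$ and $s=0$, which is \eqref{eq_tcp}.
\end{proof}

\section{Tensor Complementarity Problems with P-Tensors}

We use Brouwer's theorem in the following form.

\begin{lemma}[Brouwer \cite{Brouwer11}]
For $R>0$, every continuous map of the cube $[0,R]^n$ into itself has a fixed point.
\end{lemma}

\begin{theorem}[{\cite[Theorem 6.2]{Ding15}}]\label{thm_main}
For every P-tensor $\A$ and every $\bq\in\R^n$, the solution set of \eqref{eq_tcp} is nonempty and compact.
\end{theorem}
\begin{proof}
For nonzero $\bx\ge\zero$, all terms of the sum $\langle\bx,(\A\bx^{m-1})^+\rangle$ are nonnegative, and the term with the index from Definition \ref{def_p} is positive. Hence this sum has a minimum $c>0$ on the compact set $\{\bx\ge\zero:\|\bx\|=1\}$. Since $f_i(\bx)^+\ge(\A\bx^{m-1})_i^+-|q_i|$, homogeneity gives
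\begin{equation}\label{eq_growth}
\langle\bx,\ff(\bx)^+\rangle\ge c\|\bx\|^m-\|\bq\|\,\|\bx\|\qquad\text{for all }\bx\ge\zero .
\end{equation}
As $\|\bx\|\to\infty$, the numerator in \eqref{eq_T} is $O(\|\bx\|^{m-1})$ because $m\ge2$, so $\bT(\bx)\to\zero$.

Being continuous, $\bT$ therefore maps all of $\R^n_+$ into some cube $[0,R]^n$. Its fixed points form a closed subset of this cube, and there is at least one by Brouwer's theorem. By Lemma \ref{lem_fix}, they are the solutions of \eqref{eq_tcp}.
\end{proof}

\section{Comparison with Existing Proofs}

We know of four earlier routes to Theorem \ref{thm_main}.

\begin{description}
\item[Truncation.] The standard proof of coercivity results such as Mor\'e's \cite{More74} solves a variational inequality on a bounded part of the orthant (see \cite{Pang03,Hartman66}). In its leanest form, it applies Brouwer's theorem to the projection of $\bx-\ff(\bx)$ onto a cube. The fixed points of that map need not solve \eqref{eq_tcp}. One has to work out the fixed point condition for coordinates at the lower bound, in the interior and at the upper bound, and to choose the cube by a growth estimate so that the last case cannot occur. One must also check that no solution lies outside the cube.

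\item[An extra variable.] Song and Qi \cite[Corollaries 3.2 and 3.3]{Song14}, following \cite{Berman94}, solve a variational inequality for an augmented map on a simplex in $\R^{n+1}$. They show by contradiction that the extra coordinate is positive, identify the multiplier, and rescale. Compactness takes a second argument \cite{Bai15,SongYu15}.

\item[Degree theory.] Gowda, Luo, Qi and Xiu \cite{Gowda15} and Gowda \cite{Gowda16} study the map $\min(\bx,\ff(\bx))$. The proof in \cite{Gowda16} uses two homotopies, bounds their zero sets by normalized sequences, and appeals to the homotopy invariance of the degree.

\item[Exceptional families.] Wang, Huang and Bai \cite[Theorem 4.2]{Wang15} quote the alternative theorem of Isac, Bulavski and Kalashnikov \cite{Isac97}, and exclude its second alternative by a limit argument with two cases. Compactness is again proved separately.
\end{description}

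All four rest on Brouwer's theorem or on the degree, and all four control $\ff$ at infinity through homogeneity. Our proof shares these two ingredients. In particular, \eqref{eq_growth} is an estimate of a standard kind, and $c$ is a variant of the constant $\beta(\A)$ of Song and Yu \cite{SongYu15}. The saving is that all the other steps are replaced by the identity $s^2=0$ in Lemma \ref{lem_fix}.

The works above treat classes wider than the P-tensors, but the saving is not due to a narrower hypothesis. Definition \ref{def_p} was used only for $\bx\ge\zero$, so the proof applies unchanged to the strictly semi-positive tensors of \cite{Song14}. One more term in the denominator gives the still more general theorem of \cite{Wang15}.

\begin{definition}[ER-tensor \cite{Wang15}]\label{def_er}
We call $\A$ an ER-tensor if there are no nonzero $\bx\ge\zero$ and scalar $t\ge0$ such that $(\A\bx^{m-1})_i=-tx_i$ whenever $x_i>0$, and $(\A\bx^{m-1})_i\ge0$ whenever $x_i=0$.
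\end{definition}

\begin{proposition}[{\cite[Theorem 4.2]{Wang15}}]
Theorem \ref{thm_main} also holds for ER-tensors.
\end{proposition}
\begin{proof}
Replace the denominator in \eqref{eq_T} by $1+\theta(\bx,\ff(\bx))$, where
$$
\theta(\bx,\bv)=\langle\bx,\bv^+\rangle+\big[\,\|\bx\|\,\|\bv^-\|-\langle\bx,\bv^-\rangle\big].
$$
Both summands are nonnegative for $\bx\ge\zero$. At a fixed point of either the old or the new map, $\ff(\bx)^-$ is a nonnegative multiple of $\bx$, so the bracket vanishes. Hence the two maps have the same fixed points.

If $\bx\ne\zero$ and $\theta(\bx,\bv)=0$, then $\langle\bx,\bv^+\rangle=0$ and $\bv^-=t\bx$ for some $t\ge0$. Definition \ref{def_er} excludes this for $\bv=\A\bx^{m-1}$. So $\theta(\bx,\A\bx^{m-1})\ge c\|\bx\|^m$ on $\R^n_+$ for some $c>0$, by compactness and homogeneity. Adding $\bq$ to $\bv$ changes $\theta(\bx,\bv)$ by at most $3\|\bq\|\,\|\bx\|$. Thus the new map also tends to $\zero$ at infinity, and the proof ends as before.
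\end{proof}

One may finally ask whether a weaker tool could replace Brouwer's theorem. The next proposition shows that any proof of Theorem \ref{thm_main} is also a proof of Brouwer's theorem. It is an analogue of Uzawa's result for Walrasian equilibria \cite{Uzawa62}, and its last step is the usual passage from a variational inequality to a fixed point (see, e.g., \cite[Proposition 4.1]{Gourdel26}).

\begin{proposition}
Together with the Weierstrass approximation theorem, Theorem \ref{thm_main} implies that every continuous self-map $\bh$ of the simplex $\Delta=\{\by\in\R^n_+:\sum_j y_j=1\}$ has a fixed point.
\end{proposition}
\begin{proof}
Given $\epsilon>0$, take a polynomial map $\bp$ with $\|\by-\bh(\by)-\bp(\by)\|\le\epsilon$ on $\Delta$. Multiplying its monomials by powers of $\sum_j y_j$, we may assume that $\bp$ is homogeneous of an even degree $d\ge2$. Let ${\bf 1}$ be the all-one vector. For large $C$, all entries of $\bp(\bx)+C\|\bx\|^d{\bf 1}$ are positive at every nonzero $\bx\in\R^n$. Since $d$ is even, this map equals $\A\bx^d$ for a P-tensor $\A$ of order $d+1$.

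Let $\bx$ solve \eqref{eq_tcp} with $\bq=-{\bf 1}$. Then $\bx\ne\zero$, and $p_i(\bx)\ge1-C\|\bx\|^d$ for all $i$, with equality when $x_i>0$. So $\by=\bx/\sum_jx_j\in\Delta$ is supported on the indices where $p_i(\by)$ is smallest. Hence $\bw=\by-\bh(\by)$ satisfies $\langle\bw,\bp(\by)\rangle\le0$, and
$$
\|\bw\|^2\le\langle\bw,\bw-\bp(\by)\rangle\le\epsilon\|\bw\| .
$$
As $\epsilon$ was arbitrary, the minimum of $\|\by-\bh(\by)\|$ over the compact set $\Delta$ is zero.
\end{proof}

\section{Conclusions}

The solution set of a TCP has been identified with the fixed point set of the map \eqref{eq_T}. For a P-tensor of any order this map is bounded, and the theorem of Ding, Luo and Qi follows from a single application of Brouwer's theorem. The same argument covers strictly semi-positive tensors and, with a modified denominator, ER-tensors.

\end{document}
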